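# Exact Banzhaf-Based Data Valuation for Distance-Weighted $k$-Nearest Neighbors: A Kernel Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Banzhaf and Shapley values of a weighted $k$-nearest neighbor ($k$NN) classifier can be computed by dynamic programming once its weights are small integers. In applications, however, the weights are a fixed function of distance, and they are rounded before these algorithms run. The known hardness result does not explain whether this rounding is necessary, because it uses long, arbitrarily chosen weights. We settle the question for every kernel that is a rational function with rational coefficients. Suppose the data lie on a line, on a grid with $M$ positions. If the kernel is a polynomial, exact values can be computed in time polynomial in $M$ and the number $n$ of points. **For every other rational kernel, including inverse-distance weighting, computing one Banzhaf or Shapley value is #P-hard.** This holds whatever value is assigned to a tied vote, and even when $k,M\le n^\delta$ for any fixed $\delta>0$. We complement the lower bound with a deterministic algorithm that achieves relative error $\varepsilon$ in time polynomial in $n$, $M$ and $1/\varepsilon$.

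## 1 Introduction

Data valuation asks how much each training point contributes to a model. Cooperative game theory answers by treating the points as players and averaging their marginal contributions over subsets of the data. The two best-known averages are the Banzhaf and Shapley values. Both involve exponentially many subsets, so models that permit exact computation are of particular interest.

Zhang, Oettershagen, Wang and Gionis [14] show that the hard-label $k$NN classifier is such a model. Their dynamic program (DP) computes all Banzhaf values in $O(Wkn^2)$ operations, where the weights are integers and $W$ is the largest total weight of $k$ points. Lyu and Peng [8] have since made the dependence on $n$ linear. Zhang et al. also prove #P-hardness for arbitrary integer weights written in binary.

These results leave out a common situation. A practitioner fixes a *kernel* $\kappa$, gives weight $\kappa(x)$ to a point at distance $x$, and applies it to data of modest precision. Such weights are neither long nor arbitrary. Yet scaling them to integers can be expensive. For $\kappa(x)=1/x$ and distances $1/M,\dots,(M-1)/M$, it gives
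$$W\ge\operatorname{lcm}(1,\dots,M-1)=e^{(1+o(1))M}.$$
One can round the weights instead, but this changes the classifier being valued. Could a better algorithm exploit the structure of the kernel?

We prove that, among rational kernels, the DP already covers every tractable case. Our contributions are as follows.

- We prove that exact Banzhaf and Shapley valuation is #P-hard for **each fixed** non-polynomial rational kernel, on one-dimensional data with $O(\log n)$-bit coordinates. Examples are $1/x$, $1/x^2$, $1/(1+x)$ and the Cauchy kernel $1/(1+x^2)$.
- We obtain a dichotomy, since the DP takes polynomial time for polynomial kernels. These include the uniform, triangular, Epanechnikov and tricube kernels.
- We give a deterministic approximation scheme with *relative* error $\varepsilon$ for every rational kernel. For the hard kernels, its polynomial dependence on $1/\varepsilon$ cannot be improved to a polynomial dependence on $\log(1/\varepsilon)$ unless $\mathrm{FP}=\#\mathrm P$.

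The lower bound concerns growing $k$, as it must, since enumeration takes $n^{O(k)}$ operations. It does not cover transcendental kernels such as the Gaussian.

Section 2 sets up the problem. Sections 3 and 4 give the lower bound and the approximation scheme, Section 5 reviews earlier work, and Section 6 concludes. Appendix A proves all lemmas.

## 2 Preliminaries

### 2.1 Banzhaf and Shapley values

For a dataset $D=\{z_1,\dots,z_n\}$ and a valuation function $v$, let
$$\phi_i=\sum_{S\subseteq D\setminus\{z_i\}}c(|S|)\,\bigl[v(S\cup\{z_i\})-v(S)\bigr].$$
The Banzhaf value has $c(s)=2^{1-n}$, and the Shapley value has $c(s)=\frac1n\binom{n-1}{s}^{-1}$. To treat them together, we set $\sigma=1$ for Banzhaf and $\sigma=-1$ for Shapley.

### 2.2 Kernel-weighted $k$NN classifier

A *rational kernel* is a function $\kappa\in\mathbb Q(x)$ that is finite, positive and non-increasing on $(0,1)$. We fix $\kappa$ and a rational tie value $\tau\in[0,1]$. Implicit constants may depend on both.

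An instance consists of an integer $k$, a power of two $M$, and points $z_i=(x_i,y_i)$ with
$$x_i\in\{1/M,\dots,(M-1)/M\},\qquad y_i\in\{-1,+1\}.$$
The test point is at $0$ and has label $+1$. Points are indexed in order of distance, and locations may repeat. The *size* of an instance is $n+M$.

The signed weight of $z_i$ is $w_i=y_i\kappa(x_i)$, and $w(S)$ denotes the total signed weight of $S$. Let $\chi(r)$ be $1$, $\tau$ or $0$ according as $r$ is positive, zero or negative. We put $v(\emptyset)=0$ and otherwise
$$v(S)=\chi\bigl(w(\text{the }\min\{k,|S|\}\text{ nearest points of }S)\bigr).$$
The choice $\tau=0$ is that of [14], $\tau=1$ is that of [12], and $\tau=1/2$ describes random tie-breaking.

### 2.3 Polynomial kernels

The following decomposition underlies the known algorithms [8, 12, 14].

**Lemma 1.** The number $y_i\phi_i$ is a non-negative constant plus a non-negative linear combination of $O(n)$ counts
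$$C(J,s,I)=\bigl|\{T\subseteq J:\ |T|=s,\ w(T)\in I\}\bigr|.$$
Here $J\subseteq D$, and $I$ is a half-open interval whose endpoints are distinct elements of $\{0,-w_1,\dots,-w_n\}$. The decomposition can be computed in polynomial time.

If $\kappa$ is a polynomial of degree $d$, multiplying by a fixed multiple of $M^d$ turns all weights into integers of magnitude $O(M^d)$. Thus $W=O(kM^d)$, and the usual table indexed by subset size and total weight computes each count. This gives the tractable side of the dichotomy.

**Theorem 2 (Polynomial kernels).** If $\kappa$ is a polynomial, all Banzhaf and Shapley values can be computed exactly in time $(n+M)^{O(1)}$.

## 3 Hardness for non-polynomial kernels

We now assume that $\kappa$ is not a polynomial. It is then strictly decreasing. After scaling, we may write
$$1=\kappa(\tfrac34)\ <\ \alpha=\kappa(\tfrac12)\ <\ \gamma=\kappa(\tfrac14)\ <\ \beta=\kappa(\tfrac18).$$

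We reduce from counting perfect matchings, which is #P-hard [10]. There are two obstacles. First, the reduction may use only values of $\kappa$, whose denominators contain factors that we cannot prescribe. Second, subset sums can be exponentially close, while a marginal contribution only tests membership in a wide interval. Sections 3.1 and 3.2 address the first obstacle, and Section 3.3 addresses the second.

### 3.1 Denominators of kernel values

Write $\kappa=P/Q$ with coprime $P,Q\in\mathbb Z[x]$ and $d=\deg Q\ge1$. There are $P_1,Q_1\in\mathbb Z[x]$ such that $P_1P+Q_1Q=\Delta$ is a nonzero integer. Call a prime *exceptional* if it is at most $2d$, divides $\Delta$, or divides the leading coefficient of $Q$. All other primes are *regular*.

Let $R$ be the ring of rationals whose denominators contain only exceptional primes, and let $[r]$ be the class of $r$ in $\mathbb Q/R$. The order of $[r]$ is the part of the denominator of $r$ formed by regular primes. By partial fractions, each class is uniquely a sum of *$p$-components*, whose orders are powers of distinct regular primes $p$.

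The *height* of a dyadic rational $x\in(0,1)$ is its denominator. Congruences between dyadic rationals modulo odd integers have their usual meaning. Let $q(x)$ be the order of $[\kappa(x)]$. Both $q(x)$ and the full denominator of $\kappa(x)$ are polynomially bounded in the height of $x$.

The next two lemmas let us copy chosen components to a new point while keeping its other prime factors away from those already in use.

**Lemma 3.** Let $x,x'\in(0,1)$ be dyadic, and let $p^j$, with $j\ge1$, be the exact power of a prime $p$ dividing $q(x)$. If $x'\equiv x\pmod{p^{2j}}$, then $[\kappa(x')]$ and $[\kappa(x)]$ have the same $p$-component.

**Lemma 4.** Given an odd modulus $m$, a residue $a$, and a finite set $U$ of regular primes not dividing $m$, one can find a dyadic $x\in(\frac14,\frac12)$ such that

1. $x\equiv a\pmod m$;
2. no prime in $U$ divides $q(x)$;
3. the height of $x$ is at most $m(|U|+2)^{O(1)}$.

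The running time is polynomial in $m$ and the encoding length of $U$.

We also need primes that do occur in denominators. By Landau's prime ideal theorem [7], a fixed nonconstant integer polynomial has a root modulo $\Omega(X/\log X)$ of the primes up to $X$. Applying Lemma 4 to such roots gives the following fact.

> $(\ast)$ For every $L$, one can find in time $L^{O(1)}$ distinct regular primes $p_1,\dots,p_L>L$ and dyadic points $t_1,\dots,t_L\in(\frac14,\frac12)$ of height $L^{O(1)}$ with $p_j\mid q(t_j)$.

### 3.2 Encoding perfect matchings

For a multiset $A$ of positively labeled points, define
$$E_A(\theta)=\sum_{T\subseteq A:\ w(T)=\theta}\sigma^{|T|}.$$
Copies of a point count as distinct elements.

Our encoding uses the unwanted factors in denominators to bind points together. For example, take one copy of $1/15$ and $21$ copies of $1/35$. The only subsets whose sums have denominators coprime to $35$ are the empty set and the whole set, whose sum is $2/3$. We build a similar gadget for each edge of a graph.

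Let $G$ be a simple graph with an even number $N$ of vertices, none isolated. Use $(\ast)$ to give each vertex $u$ a prime $p_u>N$ and a point $t_u$. Let $g_u$ be the $p_u$-component of $[\kappa(t_u)]$, and let $q_u>N$ be its order. Initialize $U=\{p_u: u\in V(G)\}$ and process each edge $e=\{u,u'\}$ in two steps.

1. By Lemma 4, choose $x_e$ congruent to $t_u$ modulo $q_u^2$ and to $t_{u'}$ modulo $q_{u'}^2$, avoiding the other primes in $U$. By Lemma 3,
$$[\kappa(x_e)]=g_u+g_{u'}+h_e,$$
where the order $r_e$ of $h_e$ has no prime factor in $U$. Add its prime factors to $U$.

2. Choose $x'_e\equiv x_e\pmod{r_e^2}$, avoiding the primes in $U$ that do not divide $r_e$. Then
$$[\kappa(x'_e)]=h_e+h'_e,$$
where the order $r'_e$ of $h'_e$ has no prime factor in $U$. Add its prime factors to $U$.

The integers $q_u,r_e,r'_e$ are odd and pairwise coprime. We allow $r_e$ or $r'_e$ to equal $1$. Let $m_e\in[0,r_er'_e)$ be the integer with
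$$m_e\equiv-1\pmod{r_e},\qquad m_e\equiv0\pmod{r'_e}.$$
If $m_e$ is even, put $\mu_e=m_e$ and $o_e=0$. If it is odd, put $\mu_e=o_e=r_er'_e-m_e$. In both cases $\mu_e$ is even and smaller than $r_er'_e$.

Let $A$ contain one copy of $x_e$ and $\mu_e$ copies of $x'_e$ for each edge, all labeled $+1$. The target class is
$$\Theta=\sum_u g_u+\sum_e o_e(h_e+h'_e).$$
Let $\Lambda$ be the least common denominator of the weights in $A$, and put
$$\mathcal T=\{\theta\in\Lambda^{-1}\mathbb Z:\ 0\le\theta\le w(A),\ [\theta]=\Theta\}.$$

**Lemma 5.** The size of $A$, the heights of its points and the size of $\mathcal T$ are $N^{O(1)}$. Both $A$ and $\mathcal T$ can be constructed in polynomial time. The number of perfect matchings of $G$ is
$$\sigma^{N/2}\sum_{\theta\in\mathcal T}E_A(\theta).$$

### 3.3 Recovering the counts from data values

It remains to compute $E_A$ with a valuation oracle. Throughout this subsection, "polynomial" means $N^{O(1)}$. Note that $\Lambda$ has polynomial bit length but may be exponentially large.

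Let $\Omega=\Lambda^{-1}(\mathbb Z+\frac12)$. This set is invariant under integer shifts and contains no subset sum of $A$. For $\omega\in\Omega$, define
$$F(\omega)=\sum_{T\subseteq A:\ \omega-1<w(T)<\omega}\sigma^{|T|}.$$
This vanishes unless $0<\omega<w(A)+1$. For $\theta\in\Lambda^{-1}\mathbb Z$,
$$E_A(\theta)=\sum_{j\ge0}\Bigl[F\bigl(\theta+\tfrac1{2\Lambda}-j\bigr)-F\bigl(\theta-\tfrac1{2\Lambda}-j\bigr)\Bigr].\tag{1}$$

To measure $F(\omega)$, we first express the threshold $\omega$, to exponential precision, through points of small height.

**Lemma 6.** One can find $|A|+2$ odd primes $\lambda$ of polynomial magnitude with the following properties. Each exceeds $\gamma|A|+1$, $\gamma|A|/(\alpha-1)$ and the denominator of $\tau$. For each of them and each $\omega\in\Omega\cap(0,w(A)+1)$, one can find dyadic locations $\xi_1,\dots,\xi_{\lambda-1}\in\{\frac18\}\cup(\frac14,\frac12]$ of polynomial height such that
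$$\omega':=\gamma\lambda^2-\lambda\sum_{j=1}^{\lambda-1}\kappa(\xi_j)\ \in\ \Bigl[\omega,\ \omega+\frac1{2\Lambda}\Bigr).$$
Both constructions take polynomial time.

These points represent the threshold only when all of them are present, whereas the value averages over all coalitions. We therefore repeat each point and count modulo $\lambda$. Coalitions that split a block of copies then cancel.

Put $f=\lambda-1-|A|$, and form the following dataset $D(\lambda,\omega)$.

| Part | Number of points | Location | Label |
|---|---|---|---|
| Valued point $z$ | $1$ | $3/4$ | $+1$ |
| Encoding $A$ | $\lvert A\rvert$ | as constructed | $+1$ |
| Fillers | $f$ | $3/4$ | $+1$ |
| Positive block $j$, for $1\le j<\lambda$ | $\lambda$ | $\xi_j$ | $+1$ |
| Negative block | $\lambda^2$ | $1/4$ | $-1$ |

It has exactly $n=2\lambda^2$ points. This choice makes the Shapley coefficients simple modulo $\lambda$. Take $k=n$, and let $M$ be the largest height. Points at the same location have the same label, so their relative order is immaterial.

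**Lemma 7.** In $D(\lambda,\omega)$, let $\Phi=2^{n-1}\phi_z$ for the Banzhaf value and $\Phi=n\phi_z$ for the Shapley value. The denominator of $\Phi$ is coprime to $\lambda$, and
$$\Phi\equiv1+\sum_{j=0}^{f}\binom fj\sigma^jF(\omega-j)\pmod\lambda.\tag{2}$$

The coefficient of $F(\omega)$ in (2) is one. Starting in $(0,1)$ and increasing $\omega$ in unit steps, we can therefore recover modulo $\lambda$ every value of $F$ needed in (1). Since $|F|\le2^{|A|}$, the $|A|+2$ primes determine these integers by Chinese remaindering. Equation (1) and Lemma 5 then give the number of perfect matchings, using polynomially many oracle calls of polynomial size.

Finally, we remove the condition $k=n$.

**Lemma 8.** Fix $\delta>0$. The value of $z$ in $D(\lambda,\omega)$ can be recovered in polynomial time from its values in polynomially many polynomial-size instances with $k,M\le n^\delta$.

Together with Theorem 2, this establishes our main result.

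**Theorem 9 (Kernel dichotomy).** Fix a rational kernel $\kappa$, a rational tie value $\tau\in[0,1]$, and either the Banzhaf or the Shapley value.

1. If $\kappa$ is a polynomial, all values can be computed in time $(n+M)^{O(1)}$.
2. Otherwise, computing the value of a given point is #P-hard under polynomial-time Turing reductions. For every fixed $\delta>0$, this remains true when $k,M\le n^\delta$.

Every value is an integer multiple of $1/(b\,2^{n-1})$ or $1/(b\,n!)$, where $b$ is the denominator of $\tau$. Hence the second case also excludes additive error $\varepsilon$ in time polynomial in $n$, $M$ and $\log(1/\varepsilon)$, unless $\mathrm{FP}=\#\mathrm P$.

**Remark 1 (Distinct points).** Hardness also holds for distinct points on a polynomial-size grid in five-dimensional Euclidean space. Refine the grid so that $M\ge8n$. All our locations satisfy $Mx_i\ge n$, so Lagrange's four-square theorem gives integers with $(Mx_i)^2-i^2=a_1^2+\dots+a_4^2$. Exhaustive search finds them in polynomial time. Moving point $i$ to $(i,a_1,\dots,a_4)/M$ preserves its distance to the origin.

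**Remark 2 (Power laws).** Every kernel $x^{-a/b}$ with positive integers $a,b$ is hard. The map $x\mapsto x^b$ turns an instance for $x^{-a}$ into one for $x^{-a/b}$, on a grid of size $M^b$, with the same order and weights.

## 4 Efficient approximation with relative error

Although exact values are hard, grid data have a useful property. Every $w_i$ has numerator and denominator $M^{O(1)}$, so the smallest gap $g$ between distinct elements of $\{0,w_1,\dots,w_n\}$ is at least $M^{-O(1)}$. Every interval in Lemma 1 has length at least $g$.

We group subsets by a rounded total weight, so that the exact totals within a group differ by at most $g/2$. Each group then meets at most one endpoint of the interval. The resulting one-sided counts can be approximated by the technique for counting knapsack solutions [4]. Rounding only selects the group, and all comparisons use the exact weights.

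**Lemma 10.** For $0<\varepsilon\le1$ and any count $C$ in Lemma 1, a number $\widehat C$ with $C\le\widehat C\le(1+\varepsilon)C$ can be computed deterministically in time polynomial in $n$, $M$ and $1/\varepsilon$.

Lemma 1 combines these counts without subtraction, so the relative error is preserved.

**Theorem 11 (Relative approximation).** For every rational kernel and $0<\varepsilon\le1$, a deterministic algorithm computes estimates of all Banzhaf or Shapley values satisfying
$$|\widehat\phi_i-\phi_i|\le\varepsilon|\phi_i|$$
in time polynomial in $n$, $M$ and $1/\varepsilon$. In particular, it identifies exactly the points whose value is zero.

## 5 Related work

**Data valuation.** Ghorbani and Zou [3] proposed the Shapley value for training data, and Wang and Jia [11] advocated the Banzhaf value for its robustness. Jia et al. [6] gave an exact algorithm for unweighted soft-label $k$NN and an $n^{O(k)}$ algorithm for the weighted case.

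**Values for weighted $k$NN.** Wang, Mittal and Jia [12] introduced a counting DP for hard-label Shapley values with discretized weights. Zhang et al. [14] treated Banzhaf values. Lyu and Peng [8] obtained $O(W'k^2n)$ operations for $W'$ weight levels. For soft labels and squared-loss regression, they also handle continuous weights with polylogarithmic dependence on the inverse error. Theorem 9 shows that no such algorithm polynomial in $k$ exists for hard labels unless $\mathrm{FP}=\#\mathrm P$, even for inverse-distance weights on a grid. The #P-hardness results of [14] for classification and [8] for absolute-loss regression require long integers, and those problems become tractable when the integers are written in unary. Our lower bound holds with unary coordinates and a fixed kernel.

**Subset sums and counting.** Prasad and Kelly [9] proved hardness results for power in weighted voting games. The closest precursor of our reduction is Wojtczak's theorem that subset sum with rational weights is strongly NP-complete [13]. We take from it the idea of assigning a prime denominator to each constraint. That reduction chooses numerators and denominators freely. Ours must use values of one prescribed function, and must access the counts through a single player's value. Cancelling symmetric configurations modulo a prime is standard in modular counting (see [2]), as are Chinese remaindering and interpolation. Section 4 adapts the approximate counting method of Gopalan et al. [4]. The group rounding step there is a standard device; see also Dyer [1] for rounding in knapsack counting.

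## 6 Conclusion

Assuming $\mathrm{FP}\ne\#\mathrm P$, a rational kernel admits polynomial-time exact $k$NN valuation on one-dimensional grid data precisely when it is a polynomial. Existing dynamic programs therefore already cover all tractable rational kernels. For the remaining ones, relative approximation is possible in polynomial time.

The Gaussian kernel remains open. Our reduction relies on rational relations among kernel values, and Gaussian weights at distinct rational distances have none. It would also be interesting to know whether the lower bound holds for distinct points on a line.

## Appendix A. Proofs

**Proof of Lemma 1.** The empty coalition contributes $c(0)\chi(w_i)$, which is zero if $y_i=-1$. A coalition $S$ with $0<|S|<k$ has marginal contribution $\chi(w(S)+w_i)-\chi(w(S))$.

Suppose $|S|\ge k$. Let $z_m$ be its $k$-th nearest point and $T$ its first $k-1$ points. If $m<i$, the marginal contribution is zero. If $m>i$, it is
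$$\chi(w(T)+w_i)-\chi(w(T)+w_m).$$
Here $T$ ranges over the $(k-1)$-subsets of $\{z_1,\dots,z_{m-1}\}\setminus\{z_i\}$. The coalitions sharing $T$ and $m$ have total coefficient $\sum_j\binom{n-m}{j}c(k+j)$, which does not depend on $T$.

Monotonicity of $\kappa$ gives $|w_m|\le|w_i|$, so $y_i(w_i-w_m)\ge0$. Also $y_iw_i>0$. Discard the terms with $w_m=w_i$, which vanish. After multiplication by $y_i$, each remaining marginal contribution has the form
$$\chi(r+a)-\chi(r+b)=(1-\tau)\mathbf 1[-a<r\le-b]+\tau\mathbf 1[-a\le r<-b],$$
with $a>b$ in $\{0,w_1,\dots,w_n\}$. Grouping by $|S|$ or by $m$ proves the lemma. ∎

**Proof of Lemma 3.** Let $\nu_p$ denote the $p$-adic valuation. Since $p$ is odd, integer polynomials take $p$-integral values at dyadic points. Since $p\nmid\Delta$, it cannot divide both $P(x)$ and $Q(x)$. Hence $\nu_p(Q(x))=j$, and the congruence gives $\nu_p(Q(x'))=j$. In
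$$\kappa(x')-\kappa(x)=\frac{P(x')Q(x)-P(x)Q(x')}{Q(x)Q(x')},$$
the numerator has valuation at least $2j$ and the denominator has valuation exactly $2j$. The difference therefore has zero $p$-component. ∎

**Proof of Lemma 4.** We use the following form of Brun's sieve, a consequence of the fundamental lemma [5, Chapter 2]. For each $d$ there are constants $c_0>0$ and $C_0\ge1$ such that, for all sufficiently large $Z$ and all $X\ge Z^{C_0}$, deleting at most $d$ residue classes modulo each prime $p$ with $2d<p<Z$ leaves at least $c_0X/(\log Z)^d$ integers in $[1,X]$.

Take $Z=C_1(|U|+2)^2$ for a large constant $C_1$, and $X=\lceil Z^{C_0}\rceil$. Let $B$ be the least power of two exceeding $4m(X+1)$. Choose an integer $b\in(B/4,B/4+m]$ with $b\equiv Ba\pmod m$. The candidates
$$x^{(j)}=\frac{b+mj}{B},\qquad 1\le j\le X,$$
lie in $(\frac14,\frac12)$ and satisfy conditions 1 and 3.

If $p\in U$ divides $q(x^{(j)})$, then $x^{(j)}$ is a root of $Q$ modulo $p$. Since $p\nmid mB$, this restricts $j$ to at most $d$ residue classes. The primes of $U$ below $Z$ thus leave at least $c_0X/(\log Z)^d$ candidates. The other primes of $U$ remove at most
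$$d|U|(X/Z+1)\le\frac{2dX}{\sqrt Z}<\frac{c_0X}{(\log Z)^d}$$
of them, provided $C_1$ is large enough. Some candidate survives, and we find it by testing all $X$. ∎

**Proof of Lemma 5.** *Size.* As long as $|U|\le N^3$, the two applications of Lemma 4 for an edge produce heights and orders at most $N^{C}$, for a constant $C$. Each edge then adds $O(\log N)$ primes to $U$. We may assume that $N$ is large. Since $N+O(N^2\log N)\le N^3$, induction shows that the bound on $|U|$ holds throughout. All heights and multiplicities are therefore polynomial.

By Chinese remaindering, $g_u$ is an integer multiple of $[\kappa(x_e)]$ for any edge $e$ at $u$. Also, $x'_e$ occurs in $A$ whenever $o_e\ne0$. We can thus compute an integer combination $\theta_0$ of the weights in $A$ with $[\theta_0]=\Theta$.

Let $\Lambda_0$ be the part of $\Lambda$ formed by exceptional primes. There are only constantly many such primes, and each prime power dividing $\Lambda$ divides the denominator of a single weight. Hence $\Lambda_0=N^{O(1)}$. Since $\Lambda^{-1}\mathbb Z\cap R=\Lambda_0^{-1}\mathbb Z$,
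$$\mathcal T=(\theta_0+\Lambda_0^{-1}\mathbb Z)\cap[0,w(A)].$$
As $w(A)\le\gamma|A|$, this set has polynomial size and can be listed.

*Counting.* Suppose $T\subseteq A$ takes $b_e\in\{0,1\}$ copies of $x_e$ and $c_e\in[0,\mu_e]$ copies of $x'_e$ from the gadget of each edge. Then
$$[w(T)]-\Theta=\sum_u\Bigl(\sum_{e\ni u}b_e-1\Bigr)g_u+\sum_e(b_e+c_e-o_e)h_e+\sum_e(c_e-o_e)h'_e.$$
The orders of these elements are pairwise coprime, so the sum vanishes exactly when every term vanishes. Equivalently, for all $u$ and $e$,
$$\sum_{e\ni u}b_e\equiv1\pmod{q_u},\qquad c_e\equiv o_e+b_em_e\pmod{r_er'_e}.$$
Since $q_u>N$, the first condition says that $\{e:b_e=1\}$ is a perfect matching. Since $\mu_e<r_er'_e$, the second has a unique solution in $[0,\mu_e]$. It is $c_e=b_e\mu_e$ if $m_e$ is even, and $c_e=(1-b_e)\mu_e$ if $m_e$ is odd.

In either case $T$ contains all or none of the copies of $x'_e$. Each perfect matching therefore corresponds to exactly one subset. All $\mu_e$ are even, so this subset has $|T|\equiv N/2\pmod2$. ∎

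**Proof of Lemma 6.** Apply $(\ast)$ with a large parameter $L$, to be fixed below, and put
$$\rho_j=\frac{\kappa(t_j)-\alpha}{\beta-\alpha}\in(0,1),\qquad 1\le j\le L.$$
For large $L$, the prime $p_j>L$ divides neither the numerator nor the denominator of $\alpha$ or of $\beta-\alpha$. It therefore divides the denominator $d_j$ of $\rho_j$. Thus
$$K:=\operatorname{lcm}(d_1,\dots,d_L)\ge2^L,\qquad H:=\sum_jd_j=L^{O(1)}.$$

Let $\lambda$ range over the first $|A|+2$ primes exceeding $C_2(H+|A|+1)$, for a large constant $C_2$. They satisfy the lower bounds in the lemma and, by Chebyshev's estimates, have magnitude $(L+|A|)^{O(1)}$. Taking $L$ to be a sufficiently large multiple of $\log\Lambda+\log(|A|+2)$ ensures
$$2^L>2\Lambda\lambda(\beta-\alpha)\tag{3}$$
for all these primes. This $L$ is polynomial.

Given $\lambda$ and $\omega$, define
$$X=\frac{\gamma\lambda-(\lambda-1)\alpha-\omega/\lambda}{\beta-\alpha},\qquad X'=\frac{\lfloor KX\rfloor}{K}.$$
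The classes of $\rho_1,\dots,\rho_L$ generate $K^{-1}\mathbb Z/\mathbb Z$. The extended Euclidean algorithm therefore gives integers $a_j\in[0,d_j)$ and an integer $a_0$ with
$$X'=a_0+\sum_{j=1}^La_j\rho_j.$$

Let $\eta=(\gamma-\alpha)/(\beta-\alpha)\in(0,1)$. Since $0<\omega<\lambda$, we have $X'=\eta\lambda+O(1)$. For large $C_2$ it follows that
$$a_0\ge X'-H\ge0,\qquad a_0+\sum_{j=1}^La_j\le X'+H\le\lambda-1.$$
Place $a_0$ of the $\lambda-1$ locations at $\frac18$, place $a_j$ of them at $t_j$ for each $j$, and place the rest at $\frac12$. Their total weight is $(\lambda-1)\alpha+(\beta-\alpha)X'$. Hence
$$\omega'-\omega=\lambda(\beta-\alpha)(X-X'),$$
which lies in $[0,1/(2\Lambda))$ by (3). ∎

**Proof of Lemma 7.** We can write $\Phi=\sum_S a(|S|)\,[v(S\cup\{z\})-v(S)]$, where $a(s)=1$ for Banzhaf and $a(s)=\binom{n-1}{s}^{-1}$ for Shapley.

The base-$\lambda$ digits of $n-1=2\lambda^2-1$, from the lowest, are $\lambda-1,\lambda-1,1$. If $s\le n-1$ has digits $s_0,s_1,s_2$, Lucas's theorem gives
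$$\binom{n-1}{s}\equiv\binom{\lambda-1}{s_0}\binom{\lambda-1}{s_1}\binom1{s_2}\equiv(-1)^{s_0+s_1}\pmod\lambda.$$
Every summand of $\Phi$ thus has denominator coprime to $\lambda$, and $a(s)\equiv\sigma^{s_0+s_1}$ for both values.

Rotate the points within each positive block and within the negative block, independently. These rotations form a group whose order is a power of $\lambda$. They preserve the size and marginal contribution of each coalition. Every orbit with more than one element contributes zero modulo $\lambda$, so only coalitions containing all or none of each block matter. There are three cases.

1. *The negative block is absent.* All present points are positive. The marginal contribution is $1$ for $S=\emptyset$ and $0$ otherwise. This gives the constant term in (2).

2. *The negative block is present and some positive block is absent.* Each positive block weighs at least $\lambda\alpha$, so
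$$w(S)+1\le-\omega'-\lambda\alpha+w(A)+f+1\le\gamma|A|-\lambda(\alpha-1)<0.$$
The marginal contribution is zero.

3. *All blocks are present.* If $S$ also contains $T\subseteq A$ and $j$ fillers, then $w(S)=w(T)+j-\omega'$. No integer translate of $[\omega,\omega']$ meets $\Lambda^{-1}\mathbb Z$. Hence neither $S$ nor $S\cup\{z\}$ is tied, and the marginal contribution is
$$\mathbf 1[\omega-j-1<w(T)<\omega-j].$$
The two lowest digits of $|S|$ are $s_0=|T|+j$ and $s_1=\lambda-1$. Since $\lambda-1$ is even, $a(|S|)\equiv\sigma^{|T|+j}$.

Summing the third case over $T$ and over the choices of fillers gives (2). ∎

**Proof of Lemma 8.** Let $n_0=2\lambda^2$. Keep $k=n_0$ and add $\ell$ positive points at $\frac18$. Denote the resulting value of $z$ by $\phi(\ell)$.

We may order $z$ last, since it is a farthest point and all points at its location are identical. Its marginal contribution is then zero for coalitions of size at least $n_0$. For $j+s<n_0$, let $V_{j,s}$ be the sum of its marginal contributions over coalitions consisting of $j$ specified new points and any $s$ original points other than $z$. This number does not depend on $\ell$.

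For the Banzhaf value,
$$2^{n_0+\ell-1}\phi(\ell)=\sum_{j+s<n_0}\binom\ell jV_{j,s}.$$
For the Shapley value, cancelling factorials gives
$$\frac{(n_0+\ell)!}{\ell!}\,\phi(\ell)=\sum_{j+s<n_0}V_{j,s}\,\frac{(j+s)!}{j!}\prod_{i=1}^{n_0-1-s}(\ell-j+i).$$
The terms with $j>\ell$ vanish, as they should, because the product contains the factor with $i=j-\ell$. Both identities therefore hold for every integer $\ell\ge0$.

Both right-hand sides are polynomials in $\ell$ of degree less than $n_0$. Query $n_0$ consecutive values of $\ell$, starting at $(n_0+M)^{\lceil1/\delta\rceil}$, and interpolate to obtain $\phi(0)$. Every queried instance has polynomial size and satisfies $k,M\le n^\delta$. ∎

**Proof of Lemma 10.** Put $\eta=g/(2n)$ and $\bar w_j=\lfloor w_j/\eta\rfloor$. Group the subsets $T\subseteq J$ by their size $s$ and rounded total $r=\sum_{z_j\in T}\bar w_j$. There are $(n+M)^{O(1)}$ groups. The exact totals in a group lie in $[\eta r,\eta r+g/2]$. Since $I$ has length at least $g$, its intersection with this range equals the intersection of an open or closed ray with the range. It suffices to approximate ray counts within each group. We treat lower rays, and upper rays follow by reversing the order.

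Number the points of $J$ consecutively. Let $\mathcal M_j(s,r)$ be the multiset of exact totals in a group when only the first $j$ points are available. Starting from $\mathcal M_0(0,0)=\{0\}$, with all other initial groups empty,
$$\mathcal M_j(s,r)=\mathcal M_{j-1}(s,r)\ \uplus\ \bigl(w_j+\mathcal M_{j-1}(s-1,r-\bar w_j)\bigr).$$
We store each multiset as a sorted list with binary multiplicities and compress it after every step.

Put $\zeta=\varepsilon/(2n)$. To compress a multiset $a_1\le\dots\le a_m$, define $i_1=1$ and $i_{l+1}=\lfloor(1+\zeta)i_l\rfloor+1$. Replace $a_i$ by $a_{i_l}$ whenever $i_l\le i<i_{l+1}$. Since $m\le2^n$, at most $O(n/\zeta)$ distinct entries remain. Each is a subset sum and so has polynomial bit length.

If a lower ray contains no element before compression, it contains none afterwards. If it contains exactly $i$ elements, where $i_l\le i<i_{l+1}$, it afterwards contains
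$$\min\{m,\ i_{l+1}-1\}\in[\,i,\ (1+\zeta)i\,]$$
elements. Translation and multiset union preserve relative-error bounds that hold for all lower rays. After at most $n$ steps, every estimated ray count is therefore at least the true count and at most $(1+\zeta)^n\le1+\varepsilon$ times it. Summing over the groups of the required size gives $\widehat C$. ∎
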